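# Linear Lower Bounds on the Factorization Size of the Dual Riemannian ALM for SDPs with Rank-One Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual Riemannian augmented Lagrangian method `ManiDSDP` of Wang, Hu, and Xia stores its iterates in factorized form. We show that a rank-one solution does not keep the factorization size small. Our examples are second-order moment relaxations of Boolean problems, of large matrix size $n$, with a unique rank-one solution and a strictly complementary dual solution. The method starts from the zero multiplier. First, for any fixed positive bounds on the penalty parameter, there is an open set of binary quadratic programs on which *every* iterate has rank at least $(2/3-o(1))n$. This holds when the subproblems are solved exactly, or to a small relative tolerance that depends on $n$ and on the penalty bounds. Second, we give an explicit quartic objective for which the method's forcing condition, with any admissible relative tolerances, requires the ranks of the iterates to sum to $\Omega(n)$ before the dual gap falls by a factor of eight. Here the condition is imposed from the first iteration, and its absolute tolerances have a small sum. If the first penalty parameter exceeds a constant times $n^{-1/2}$, the first iterate already has rank $\Omega(n)$.

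## 1. Introduction

This paper concerns the semidefinite program (SDP)

$$
\inf_{y\in\mathbb R^m,\;S\in\mathbb S_n}\ b^\intercal y\qquad\text{s.t.}\qquad S=\mathcal A^*(y)-C\succeq0,\quad \operatorname{diag}(S)=\mathbf 1. \tag{DSDP}
$$

All of our examples satisfy two assumptions.

**Assumption 1.1.** Problem (DSDP) is the second-order moment relaxation of minimizing a polynomial $f$ of degree at most four over $\{\pm1\}^q$. In particular, $n=1+q(q+1)/2$.

**Assumption 1.2.** The optimal matrix $S^\star$ is unique and has rank one, and some dual optimal matrix has rank $n-1$.

Wang, Hu, and Xia [12], building on [3, 11], solve (DSDP) by an augmented Lagrangian method (ALM) in which $S=YY^\intercal$ with $Y\in\mathbb R^{n\times p}$. The cost of their method, `ManiDSDP`, depends on the *factorization size* $p$. They prove global convergence under a forcing condition on the inner errors. With exactness assumptions on the subproblems, they also prove finite rank identification and locking at a rank-one solution. Both results require the *limit of the run* to be strictly complementary.

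In their experiments on dense binary quadratic programs (BQPs), the final factorization size is $2$. The largest size used along the way, however, averages $378$ at $q=80$ [12, Section 7.4]. One would like to deduce rank identification, or at least a bound $p=o(n)$, from a property of the instance such as Assumption 1.2. We show that this is not possible.

- **Every iterate can have rank about $2n/3$** (Theorem 3.4). Let $q=3r$ be large, and fix positive lower and upper bounds on the penalty parameter. On a nonempty open set of BQPs, every exact run from the zero multiplier converges to the rank-one solution, yet $\operatorname{rank}(S^k)\ge3(r-1)^2+1$ for all $k\ge1$. The same holds under a sufficiently small relative tolerance. Thus Assumption 1.2 implies neither rank identification nor locking, even for almost every BQP.

- **Loose relative tolerances do not remove the obstruction** (Theorem 4.4). For large $q=4r-1$, we give a quartic objective with bounded coefficients and the same operator $\mathcal A$ as a BQP. Suppose the forcing condition holds from the first iteration, with absolute tolerances of small sum. Then the ranks must add up to $\Omega(n)$ before the dual gap falls by a factor of eight. The same is true if each factorized subproblem is solved globally, so factorization size $p$ requires $\Omega(n/p)$ outer iterations. Under the forcing condition with $\sigma_0\ge8/q$, the first iterate alone has rank $\Omega(n)$.

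The first bound is within a factor $\sqrt{3/2}+o(1)$ of the best possible. Indeed, the Barvinok–Pataki bound gives every subproblem a minimizer of rank at most $(\sqrt{2/3}+o(1))n$ (Proposition 2.2).

The closest earlier work is by Ding, Lu, and Yang [4]. They prove that ALM subproblems inherit the rank of the solution when the multiplier is near a strictly complementary one. They also give examples in which, without this localization, a subproblem has a unique minimizer of high rank. Our bounds concern the multipliers that the method itself generates on its standard test problems. They cover the whole run in one case and coarse inner solves in the other.

Kang [5] shows that these relaxations have singular optimal certificates, and that splitting methods still converge linearly. Convergence of ADMM to such a certificate is observed numerically in [5, 6]. Theorem 3.4 proves this behavior for the ALM and determines the nullity of the limit. The lower bounds of [7, 10] concern spurious critical points of the factorized problem, whereas ours persist with a global inner solver.

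Section 2 fixes notation and records two general facts. Section 3 treats BQPs, Section 4 treats inexact solves, and Section 5 lists open questions.

## 2. Notation and preliminaries

Matrix norms are Frobenius norms. We write $J=\mathbf 1\mathbf 1^\intercal$ and $\mathcal M=\{S\succeq0:\operatorname{diag}(S)=\mathbf 1\}$.

### 2.1. The second-order relaxation

Put $x_0=1$ and compute modulo $x_i^2=1$. Every monomial is then $x^\gamma=\prod_{i\in\gamma}x_i$ for an even subset $\gamma$ of $\{0,\dots,q\}$. Rows and columns are indexed by $\emptyset$ and the pairs $ij$. We identify a quadratic polynomial with its coefficient vector in $\mathbb R^n$.

For $|\gamma|\le4$, the *class* $\gamma$ consists of the positions $\{\alpha,\beta\}$ with symmetric difference $\gamma$, and $A_\gamma$ is its symmetric indicator matrix.

- The class $ij$ has $q$ positions: $\{\emptyset,ij\}$, and $\{ik,jk\}$ for $k\ne i,j$.
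- The class $ijkl$ has three positions, one for each pairing.

In (DSDP) we take $\mathcal A^*(y)=\sum_\gamma y_\gamma A_\gamma$ and $C=0$, and $b$ is the coefficient vector of $f$. Thus $\mathcal A(X)$ is the coefficient vector of $\sum X_{\alpha\beta}x^\alpha x^\beta$.

As in [12], let $D=\mathcal A^*(\mathcal A\mathcal A^*)^{-1}b$ and $\mathscr C(G)=G-\operatorname{Diag}(G\mathbf 1)$. Let $\mathcal Q$ be the orthogonal projector onto $\ker\mathcal A$. It subtracts from each entry the mean of its class, so $\mathcal QJ=0$. For $W\in\ker\mathcal A$, put $\Lambda(W)=\mathscr C(D+W)$. For $S\in\mathcal M$,

$$
\langle\Lambda(W),S\rangle=\langle D+W,S-J\rangle=\langle\Lambda(0),S\rangle+\langle W,\mathcal QS\rangle. \tag{2.1}
$$

The matrix $L_\gamma=-\mathscr C(A_\gamma)$ is the Laplacian of the graph whose edges are the positions in class $\gamma$. A term $1-x^\gamma$ of $f$ contributes $L_\gamma/(2q)$ to $\Lambda(0)$ if $|\gamma|=2$, and $L_\gamma/6$ if $|\gamma|=4$. The sum $L_*=\sum_{i=1}^qL_{0i}$ is the Laplacian of a connected graph.

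We call $f$ *regular* if some $\Lambda(W^\circ)$ is positive semidefinite (PSD) with kernel $\mathbb R\mathbf 1$. By (2.1), Assumption 1.2 then holds with $S^\star=J$. The optimal multipliers form the set $\mathcal W=\{W\in\ker\mathcal A:\Lambda(W)\succeq0\}$. The *dual gap* of $W$ is

$$
\operatorname{gap}(W)=f(\mathbf 1)-\min_{S\in\mathcal M}\langle D+W,S\rangle=-\min_{S\in\mathcal M}\langle\Lambda(W),S\rangle .
$$

### 2.2. Runs of the method

A *run* consists of penalties $\sigma_k>0$, matrices $S^{k+1}\in\mathcal M$, and multipliers

$$
\widetilde X^0=0,\qquad \widetilde X^{k+1}=\widetilde X^k-\sigma_kR^{k+1},\qquad R^{k+1}=-\mathcal QS^{k+1}.
$$

The matrix $S^{k+1}$ is meant to approximately minimize

$$
\Phi_k(S)=\langle D+\widetilde X^k,S\rangle+\tfrac{\sigma_k}2\|\mathcal QS\|^2
$$

over $\mathcal M$. We leave the inner solver and the rank policy unspecified. Any factorization of $S^k$ has size at least $\operatorname{rank}(S^k)$.

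Write $\Lambda^k=\Lambda(\widetilde X^k)$. The certificate and the defects of [12] are

$$
X^k=D+\widetilde X^k-\operatorname{Diag}\big(\operatorname{diag}((D+\widetilde X^k)S^k)\big),
$$

$$
\nu_k=\max\{0,-\lambda_{\min}(X^k)\},\qquad d_k=2n\sigma_{k-1}\nu_k .
$$

An exact solve gives $d_k=0$ [12, Lemma 3.1]. The *forcing condition* is

$$
d_{k+1}\le\rho d_k+\theta\sigma_k^2\|R^{k+1}\|^2+\varepsilon_k,\qquad \rho,\theta,\varepsilon_k\ge0,\quad \rho+\theta<1. \tag{2.2}
$$

We impose it for all $k\ge0$, with $d_0=0$. In [12] it starts at $k=1$, which is covered by taking $\varepsilon_0=d_1$. Finally, put

$$
e_k=2\sigma_k\big(\Phi_k(S^{k+1})-\Phi_k(J)\big),\qquad E_k=\sum_{j<k}e_j .
$$

The next lemma is a form of the usual proximal-point estimates [9, 12].

**Lemma 2.1.** *Every run has the following properties.*

(i) *For $S\in\mathcal M$, $\langle\Lambda^{k+1},S^{k+1}-S\rangle\le n\nu_{k+1}$. Hence $\Phi_k(S^{k+1})\le\min_{\mathcal M}\Phi_k+n\nu_{k+1}$.*

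(ii) *We have $e_k\le d_{k+1}-\sigma_k^2\|R^{k+1}\|^2$, and for $W\in\ker\mathcal A$,*

$$
\|\widetilde X^{k+1}-W\|^2+2\sigma_k\langle\Lambda(W),S^{k+1}\rangle=\|\widetilde X^k-W\|^2+e_k. \tag{2.3}
$$

(iii) *Under (2.2), $E_k\le\sum_j\varepsilon_j/(1-\rho)$. If instead each factorized subproblem is solved globally, at any factorization size, then $E_k\le0$.*

*Proof.* The matrices $X^{k+1}$, $\Lambda^{k+1}$, and $\nabla\Phi_k(S^{k+1})$ differ only on the diagonal. Moreover, $\langle X^{k+1},S^{k+1}\rangle=0$ and $\langle X^{k+1},S\rangle\ge-n\nu_{k+1}$. Together with convexity, this proves (i).

By (2.1),

$$
e_k=2\sigma_k\langle\Lambda^k,S^{k+1}\rangle+\sigma_k^2\|R^{k+1}\|^2=2\sigma_k\langle\Lambda^{k+1},S^{k+1}\rangle-\sigma_k^2\|R^{k+1}\|^2 .
$$

Expanding the square and using the first expression gives (2.3). The second expression and (i) with $S=J$ give the bound on $e_k$.

Summing (2.2) yields $(1-\rho)\sum_{j<k}d_{j+1}\le\theta\sum_{j<k}\sigma_j^2\|R^{j+1}\|^2+\sum_j\varepsilon_j$. With (ii), this proves the first claim of (iii). The second holds because $J$ has a factorization of every size. ∎

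**Proposition 2.2.** *Every $\Phi_k$ has a minimizer over $\mathcal M$ of rank at most $(\sqrt{2/3}+o(1))n$.*

*Proof.* An extreme point of a section of the PSD cone by $\ell$ affine equations has rank $p$ with $p(p+1)/2\le\ell$ [1, 8]. Let $\widehat S$ be a minimizer. On the compact set $\{S\in\mathcal M:\mathcal QS=\mathcal Q\widehat S\}$, the function $\Phi_k$ is affine, so some extreme point is also a minimizer. Here $\ell\le n+n(n+1)/2-m$, and $m\sim q^4/24\sim n^2/6$. ∎

## 3. Failure of finite rank identification on BQPs

The penalty does not see moment matrices, so a high-rank minimizer can sometimes be exchanged for one of low rank. We prevent this by confining the relevant directions to the edges of a complete tripartite graph, which is Turán's densest graph without a $4$-clique.

### 3.1. A threshold instance

Let $q=3r$ with $r\ge2$, and split $\{1,\dots,q\}$ into parts $I_1,I_2,I_3$ of size $r$. A *cross pair* joins two different parts. Define

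$$
\bar f=\sum_{a=1}^3\Big(rx_0-\sum_{i\in I_a}x_i\Big)^2,
$$

and let $\bar\Lambda$ be the matrix $\Lambda(0)$ of this objective. Let $K\subset\mathbb R^n$ consist of the vectors supported on cross pairs whose three $r\times r$ blocks have zero row and column sums. Then $\dim K=3(r-1)^2$ and $K\perp\mathbf 1$.

**Lemma 3.1.** *The objective $\bar f$ is regular. Moreover, $\bar\Lambda\succeq0$ and $\ker\bar\Lambda=\mathbb R\mathbf 1\oplus K$.*

*Proof.* The polynomial $h_{ij}=(x_0-x_i)(x_0-x_j)$ satisfies $h_{ij}^2=4h_{ij}$. We have $\bar f=\sum_i(x_0-x_i)^2+2\sum h_{ij}$, where the last sum is over pairs inside a part. Hence

$$
X^\circ=\tfrac1qL_*+\tfrac12\sum h_{ij}h_{ij}^\intercal
$$

satisfies $\mathcal A(X^\circ)=b$ and is PSD with kernel $\mathbb R\mathbf 1$. Taking $W^\circ=\mathcal QX^\circ$ gives $\Lambda(W^\circ)=X^\circ$.

Next, write $\bar f=\sum_{i<j}w_{ij}(x_i-x_j)^2$, with $w_{0i}=r$, $w_{ij}=-1$ inside a part, and $w_{ij}=0$ otherwise. Then $q\bar\Lambda=\sum w_{ij}L_{ij}$. Since $\bar\Lambda\mathbf 1=0$, it suffices to consider vectors $v$ with $v_\emptyset=0$. Set $v_{ii}=0$, and for $1\le i\le q$ put $s_i=v_{0i}$ and $c_{ia}=\sum_{j\in I_a}v_{ij}$. From $v^\intercal L_{ij}v=\sum_{k=0}^q(v_{ik}-v_{jk})^2-v_{ij}^2$ we get

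$$
q\,v^\intercal\bar\Lambda v=\sum_a\Big[\sum_{i=1}^q(rs_i-c_{ia})^2+\Big(\sum_{i\in I_a}s_i\Big)^2+\sum_{ij\subset I_a}v_{ij}^2\Big]-r\|s\|^2 .
$$

Within one part, $\sum_{i<j}(s_i+s_j)^2=(r-2)\sum s_i^2+(\sum s_i)^2$. The right side therefore equals

$$
\|s\|^2+\sum_a\Big[\sum_{i\notin I_a}(rs_i-c_{ia})^2+\sum_{i\in I_a}\big((r-1)s_i-c_{ia}\big)^2+\sum_{ij\subset I_a}(v_{ij}-s_i-s_j)^2\Big]. \tag{3.1}
$$

This is nonnegative, and it vanishes exactly when $v\in K$. ∎

### 3.2. The local model of one iteration

Let $\mathbb S(K)$ be the space of symmetric matrices with range in $K$, and let $\Pi$ be the orthogonal projector onto $K$. The adjoint of $\mathscr C$ is

$$
\mathscr C^*(Z)=Z-\tfrac12(z\mathbf 1^\intercal+\mathbf 1z^\intercal),\qquad z=\operatorname{diag}(Z).
$$

Define self-adjoint PSD operators $\mathcal G$ and $\mathcal H$ on $\mathbb S(K)$ by

$$
\langle Z,\mathcal GZ\rangle=\tfrac12z^\intercal\bar\Lambda z,\qquad \langle Z,\mathcal HZ\rangle=\|\mathcal Q\mathscr C^*(Z)\|^2 .
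$$

They describe the curvature of $\mathcal M$ and the penalty, respectively. The next lemma will imply that $\Pi$ is the slowest mode of the iteration.

**Lemma 3.2.** *The operator $\mathcal H$ is positive definite, and $\mathcal H\Pi=h\Pi$ and $\mathcal G\Pi=\kappa h\Pi$ for some $h,\kappa>0$. There is an absolute constant $r_0$ such that, for $r\ge r_0$,*

$$
\langle Z,\mathcal GZ\rangle\le\tfrac34\kappa\,\langle Z,\mathcal HZ\rangle\qquad\text{whenever }Z\in\mathbb S(K)\text{ and }\operatorname{Tr}Z=0 .
$$

*Proof.* We use the following consequence of Cauchy–Schwarz twice. If at least a third of the coordinates of a vector vanish, then subtracting its mean leaves at least a third of its squared norm.

*Step 1: definiteness.* Let $Z\in\mathbb S(K)$. In every class $\gamma\neq\emptyset$, at least a third of the entries of $Z$ vanish:

- If $0\in\gamma$, all of them vanish.
- Among four nonzero indices, two lie in the same part, so one of the three pairings gives a zero.
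- In a class $ij\subset\{1,\dots,q\}$, the position $\{\emptyset,ij\}$ gives a zero, as does $\{ik,jk\}$ when $k=0$ or $k$ lies in the part of $i$. These are at least $r$ positions.

Consequently,

$$
\|\mathcal QZ\|^2\ge\tfrac13\big(\|Z\|^2-\|z\|^2\big). \tag{3.2}
$$

For a cross pair $ij$, the matrix $\mathscr C^*(Z)$ has entry $0$ at $\{0i,0j\}$ and entry $-z_{ij}/2$ at $\{\emptyset,ij\}$. These positions are in the same class. So $\mathcal Q\mathscr C^*(Z)=0$ forces $z=0$, and then $Z=0$ by (3.2).

*Step 2: symmetry.* Consider the permutations of $\{1,\dots,q\}$ that preserve the partition. Their action commutes with $\mathcal G$ and $\mathcal H$. Under the subgroup fixing each part, the three blocks of $K$ are irreducible and pairwise inequivalent, being outer tensor products of two standard representations. The full group permutes these blocks transitively, so $K$ is irreducible. The invariant symmetric matrices $\mathcal G\Pi$ and $\mathcal H\Pi$ are therefore multiples of $\Pi$. Both multiples are positive, by (3.1) and Step 1.

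*Step 3: a lower bound on $\mathcal H$.* All implied constants in this proof are absolute. Let $N=\frac12(z\mathbf 1^\intercal+\mathbf 1z^\intercal)$. Let $F$ be the symmetric $q\times q$ matrix with zero diagonal and $F_{ij}=z_{ij}$, and let $P=I-\mathbf 1\mathbf 1^\intercal/q$.

Let $\mathcal Q_4$ be the part of $\mathcal Q$ on the four-element classes in $\{1,\dots,q\}$. For symmetric $M$,

$$
\|\mathcal Q_4M\|^2=\tfrac1{12}{\sum}^*(M_{ij,kl}-M_{ik,jl})^2,
$$

where $\sum^*$ runs over ordered quadruples of distinct indices. For $M=N$, the difference is $\frac12F_{ijkl}$, where $F_{ijkl}=F_{ij}+F_{kl}-F_{ik}-F_{jl}$. The sum of $F_{ijkl}^2$ over all quadruples is $4q^2\|PFP\|^2$. Quadruples with a repeated index contribute $O(q\|F\|^2)$. Hence

$$
\|\mathcal Q_4N\|^2=\tfrac{q^2}{12}\|PFP\|^2+O(q\|F\|^2). \tag{3.3}
$$

Extend $Z_{ij,kl}$ by zero when $i=j$ or $k=l$. This array sums to zero over each of its four indices, so $\sum Z_{ij,kl}F_{ijkl}=0$ over all quadruples. Applying Cauchy–Schwarz to the quadruples with a repeated index gives

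$$
\langle\mathcal Q_4Z,\mathcal Q_4N\rangle=\tfrac1{12}{\sum}^*Z_{ij,kl}F_{ijkl}=O(\sqrt q\,\|F\|\,\|Z\|).
$$

By (3.2), $\|Z\|=O(\langle Z,\mathcal HZ\rangle^{1/2}+q\|F\|)$. The cross term is thus $O(q^{3/2}\|F\|^2+q^{-1/2}\langle Z,\mathcal HZ\rangle)$. Since $\langle Z,\mathcal HZ\rangle\ge\|\mathcal Q_4(Z-N)\|^2$,

$$
\big(1+O(q^{-1/2})\big)\langle Z,\mathcal HZ\rangle\ge\tfrac{q^2}{12}\|PFP\|^2-O(q^{3/2}\|F\|^2). \tag{3.4}
$$

*Step 4: comparison with $\mathcal G$.* Let $T$ be the orthogonal projector of $\mathbb R^q$ onto the vectors that are constant on each part. Put $F_0=TFT$, $F_1=(I-T)FT$, and $F_2=(I-T)F(I-T)$. By (3.1) and orthogonality,

$$
\langle Z,\mathcal GZ\rangle=\tfrac16\|FT\|^2=\tfrac16\big(\|F_0\|^2+\|F_1\|^2\big),
$$

$$
\|PFP\|^2=\|PF_0P\|^2+2\|F_1P\|^2+\|F_2\|^2 .
$$

Each row of $F_1$ vanishes on one part, so $\|F_1P\|^2\ge\frac13\|F_1\|^2$. In the basis of normalized part indicators, $F_0$ is a $3\times3$ matrix with zero diagonal. If $\tau$ is the sum of its three upper entries, direct expansion gives

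$$
\|PF_0P\|^2=\tfrac23\|F_0\|^2-\tfrac29\tau^2 .
$$

If $\operatorname{Tr}Z=0$, then $\tau=0$. Hence $\|PFP\|^2\ge4\langle Z,\mathcal GZ\rangle$ and $\|PFP\|^2\ge\frac13\|F\|^2$. By (3.4), uniformly in such $Z$,

$$
\langle Z,\mathcal GZ\rangle\le(3+o(1))\,q^{-2}\langle Z,\mathcal HZ\rangle .
$$

For $Z=\Pi$, all cross entries of $F$ equal $(1-1/r)^2$. Then $F=F_0$, and $\|PFP\|^2=2\langle\Pi,\mathcal G\Pi\rangle$ has order $q^2$. There are $O(q^3)$ positions outside the classes of $\mathcal Q_4$, and $\|\Pi\|=O(q)$. Thus $\|\mathcal Q\mathscr C^*(\Pi)\|=\|\mathcal Q_4N\|+O(q^{3/2})$. Now (3.3) gives $\kappa=(6+o(1))q^{-2}$, and the claim follows. ∎

Let $K'=\{v:v_\emptyset=0,\ v\perp K\}$. Then $\mathbb R^n=\mathbb R\mathbf 1\oplus K\oplus K'$, and $\bar\Lambda$ is positive definite on $K'$. For symmetric $\Lambda$ near $\bar\Lambda$ with $\Lambda\mathbf 1=0$, define the Schur complement $\Delta(\Lambda)\in\mathbb S(K)$ by

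$$
v^\intercal\Delta(\Lambda)v=\min_{v'\in v+K'}v'^\intercal\Lambda v',\qquad v\in K .
$$

The minimizer is $B_\Lambda v$ for a matrix $B_\Lambda=B_\Lambda\Pi$ that tends to $\Pi$ as $\Lambda\to\bar\Lambda$. By construction, $\Lambda-\Delta(\Lambda)\succeq0$. The map $\Delta$ is analytic and vanishes at $\bar\Lambda$, where its derivative is $M\mapsto\Pi M\Pi$.

Call $S\in\mathcal M$ a *$\theta$-step from $(\Lambda,\sigma)$* if

$$
\psi(S)\le\min_{\mathcal M}\psi+\tfrac{\theta\sigma}2\|\mathcal QS\|^2,\qquad\text{where}\quad\psi(S)=\langle\Lambda,S\rangle+\tfrac\sigma2\|\mathcal QS\|^2 .
$$

Its *successor* is $\Lambda^+=\Lambda+\sigma\mathscr C(\mathcal QS)$.

If $u$ is the column of $S$ indexed by $\emptyset$, put $V(S)=S-uu^\intercal$. This matrix is PSD, its row $\emptyset$ is zero, and its rank is $\operatorname{rank}(S)-1$. The next lemma is a second-order perturbation argument of a standard kind [2].

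**Lemma 3.3.** *Let $S_j$ be a $\theta_j$-step from $(\Lambda_j,\sigma_j)$, where $\Lambda_j\to\bar\Lambda$, $\sigma_j\to\sigma>0$, and $\theta_j\to0$. Suppose that $\delta_j=\|\Delta(\Lambda_j)\|>0$ and $\Delta(\Lambda_j)/\delta_j\to\widehat\Delta$. Let $\widehat Z$ be the unique minimizer of*

$$
\varphi(Z)=\langle\widehat\Delta,Z\rangle+\tfrac12\langle Z,(\mathcal G+\sigma\mathcal H)Z\rangle
$$

*over the PSD matrices in $\mathbb S(K)$. Then*

$$
V(S_j)/\delta_j\to\widehat Z,\qquad \Delta(\Lambda_j^+)/\delta_j\to\widehat\Delta+\sigma\mathcal H\widehat Z .
$$

*Proof.* Near $J$, a matrix $S\in\mathcal M$ is recovered from $V=V(S)$ through $u_\alpha=\sqrt{1-V_{\alpha\alpha}}$. Every small PSD matrix $V$ with zero row $\emptyset$ arises in this way. For bounded $\Lambda$ with $\Lambda\mathbf 1=0$, it follows that

$$
\begin{aligned}
S&=J+\mathscr C^*(V)+O(\|V\|^2),\\
\langle\Lambda,S\rangle&=\langle\Lambda,V\rangle+\tfrac14\operatorname{diag}(V)^\intercal\Lambda\operatorname{diag}(V)+O(\|V\|^3).
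\end{aligned} \tag{3.5}
$$

Put $\Gamma_j=\Lambda_j-\Delta(\Lambda_j)\succeq0$ and $V_j=V(S_j)$. Comparing $S_j$ with $J$ gives

$$
\langle\Gamma_j,S_j\rangle+\tfrac{(1-\theta_j)\sigma_j}2\|\mathcal QS_j\|^2\le\delta_j\|S_j-J\|. \tag{3.6}
$$

Since $\delta_j\to0$, every cluster point $S$ satisfies $\langle\bar\Lambda,S\rangle=0$ and $\mathcal QS=0$. Regularity of $\bar f$ then gives $S=J$. Thus $S_j\to J$, and (3.5)–(3.6) imply

$$
\langle\Gamma_j,V_j\rangle+\|\mathcal QS_j\|^2=O(\delta_j\|V_j\|). \tag{3.7}
$$

Suppose that $\|V_j\|/\delta_j\to\infty$ along a subsequence. By (3.7), a cluster point $V$ of $V_j/\|V_j\|$ along it satisfies $\langle\bar\Lambda,V\rangle=0$ and $\mathcal Q\mathscr C^*(V)=0$. The first equation puts $V$ in $\mathbb S(K)$. The second contradicts the definiteness of $\mathcal H$.

So $V_j/\delta_j$ is bounded. By (3.7), each cluster point $Z$ is a PSD element of $\mathbb S(K)$. Write $\psi_j$ for the function $\psi$ of $(\Lambda_j,\sigma_j)$. Along a subsequence converging to $Z$, (3.5) and $\Gamma_j\succeq0$ give

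$$
\psi_j(S_j)\ge\delta_j^2\big(\varphi(Z)-o(1)\big).
$$

On the other hand, the choice $V=\delta_jB_{\Lambda_j}\widehat ZB_{\Lambda_j}^\intercal$ has $\langle\Lambda_j,V\rangle=\delta_j\langle\Delta(\Lambda_j),\widehat Z\rangle$. Hence $\min\psi_j\le\delta_j^2(\varphi(\widehat Z)+o(1))$. The permitted error is $o(\delta_j^2)$, so $\varphi(Z)\le\varphi(\widehat Z)$ and $Z=\widehat Z$.

Finally, $(\Lambda_j^+-\Lambda_j)/\delta_j\to\sigma\mathscr C(\mathcal Q\mathscr C^*(\widehat Z))$, whose compression to $K$ is $\sigma\mathcal H\widehat Z$. Continuous differentiability of $\Delta$ gives the second limit. ∎

### 3.3. The rank of the iterates

**Theorem 3.4 (Linear rank at every iteration).** *Let $q=3r$ with $r\ge r_0$, and let $0<\sigma_{\min}\le\sigma_{\max}$. There are a nonempty open set $\mathcal O$ of regular quadratic objectives and a number $\theta_0\in(0,1)$, both depending on these data, with the following property. For $f\in\mathcal O$, consider any run such that*

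$$
\sigma_k\in[\sigma_{\min},\sigma_{\max}],\qquad d_{k+1}\le\theta_0\sigma_k^2\|R^{k+1}\|^2\qquad\text{for all }k\ge0 .
$$

*Then $S^k\to J$, but*

$$
\operatorname{rank}(S^k)\ge3(r-1)^2+1=\big(\tfrac23-o(1)\big)n\qquad\text{for every }k\ge1 .
$$

*Moreover, $X^k$ converges to a dual optimal matrix of nullity exactly $3(r-1)^2+1$.*

*Proof.* *An invariant cone.* Write $\|Z\|_{\mathcal H}^2=\langle Z,\mathcal HZ\rangle$. The operator $\mathcal T=\mathcal H^{-1}\mathcal G$ is self-adjoint for the corresponding inner product. By Lemma 3.2, $\mathcal T\Pi=\kappa\Pi$. Also, $\mathcal T$ preserves the traceless matrices, and its eigenvalues there lie in $[0,3\kappa/4]$.

Choose $\zeta>0$ so that $\Pi+Z$ is positive definite on $K$ whenever $\|Z\|_{\mathcal H}\le(1+\kappa/\sigma_{\min})\zeta$. Define

$$
\mathcal K=\{-t\,\mathcal H(\Pi+Z):\ t>0,\ Z\in\mathbb S(K),\ \operatorname{Tr}Z=0,\ \|Z\|_{\mathcal H}\le\zeta\}.
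$$

Every element of $\mathcal K$ has negative trace, $\mathcal K\cup\{0\}$ is closed, and $-\Pi$ is an interior point.

For $\widehat\Delta=-t\mathcal H(\Pi+Z)\in\mathcal K$ and $\sigma\ge\sigma_{\min}$, the unconstrained minimizer of $\varphi$ is $t(\mathcal T+\sigma)^{-1}(\Pi+Z)$. It is positive definite on $K$ by the choice of $\zeta$, so it equals $\widehat Z$. Furthermore,

$$
\widehat\Delta+\sigma\mathcal H\widehat Z=-t\,\mathcal H\,\mathcal T(\mathcal T+\sigma)^{-1}(\Pi+Z).
$$

Since $\lambda\mapsto\lambda/(\lambda+\sigma)$ is strictly increasing, this matrix lies in the interior of $\mathcal K$.

It follows that there are a closed neighborhood $\mathcal U$ of $\bar\Lambda$ and a number $\theta_0\in(0,1)$ with the following property. If $\Lambda\in\mathcal U$, $\Delta(\Lambda)\in\mathcal K$, and $\sigma\in[\sigma_{\min},\sigma_{\max}]$, then every $\theta_0$-step $S$ satisfies

$$
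\operatorname{rank}(S)\ge\dim K+1,\qquad \Delta(\Lambda^+)\in\mathcal K. \tag{3.8}
$$

Otherwise there would be counterexamples with $\Lambda_j\to\bar\Lambda$ and $\theta_j\to0$. A subsequence would satisfy the hypotheses of Lemma 3.3 with $\widehat\Delta\in\mathcal K$. Its two limits would then give (3.8) for large $j$, a contradiction.

*The open set.* Let $W^\circ$ and $X^\circ$ be as in Lemma 3.1. For any objective $f$ and $t\in(0,1]$,

$$
\Lambda(tW^\circ)=(1-t)\bar\Lambda+tX^\circ+(\Lambda(0)-\bar\Lambda),
$$

and all three terms annihilate $\mathbf 1$. Thus every $f$ near $\bar f$ is regular, and $\operatorname{dist}(0,\mathcal W)\to0$ as $f\to\bar f$.

For the runs in the theorem, $e_k\le0$. By (2.3), $\|\widetilde X^k-W\|$ is nonincreasing for each $W\in\mathcal W$, so $\|\widetilde X^k\|\le2\operatorname{dist}(0,\mathcal W)$. Hence there is an open neighborhood of $\bar f$ on which $\Lambda^k\in\mathcal U$ for every such run and every $k$.

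Let $\mathcal O$ consist of the quadratic objectives in this neighborhood with $\Delta(\Lambda(0))\in\operatorname{int}\mathcal K$. This set is open. Since $\Pi L_*\Pi=2\Pi$, the objective

$$
f_\epsilon=\bar f-\epsilon\sum_{i=1}^q(x_0-x_i)^2
$$

has $\Delta(\Lambda(0))=-(2\epsilon/q)\Pi+O(\epsilon^2)$. So $f_\epsilon\in\mathcal O$ for small $\epsilon>0$.

By Lemma 2.1(i), $S^{k+1}$ is a $\theta_0$-step from $(\Lambda^k,\sigma_k)$, with successor $\Lambda^{k+1}$. Induction using (3.8) proves the rank bound.

*Convergence.* Summing (2.3) with $W=W^\circ$ shows that $\langle\Lambda(W^\circ),S^k\rangle\to0$. Hence $S^k\to J$. It follows that $\nu_k\to0$ and $X^k-\Lambda^k\to0$. Every cluster point of $\widetilde X^k$ therefore lies in $\mathcal W$, and monotonicity of the distances makes the whole sequence converge.

The common limit $\Lambda^\infty$ of $X^k$ and $\Lambda^k$ is PSD. Thus $\Delta(\Lambda^\infty)$ is PSD and lies in $\mathcal K\cup\{0\}$, so it is zero. This means that $\Lambda^\infty$ has nullity $\dim K+1$. ∎

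**Remark 3.5.** Exact runs on $\mathcal O$ converge and satisfy $X^kS^k=0$. They meet every hypothesis of the rank identification theorem [12, Section 5.3] except strict complementarity of the limit. Since $\mathcal O$ is open, it has positive probability under the Gaussian model of [12, Section 7.1].

Theorem 3.4 concerns exact rank, and the surplus eigenvalues tend to zero. The next section shows that large rank can also be needed for coarse progress.

## 4. A lower bound under inexact solves

### 4.1. Progress made by low-rank iterates

**Lemma 4.1.** *Let $\eta\ge0$, and suppose that $-\langle\Lambda(0),S\rangle\le\eta\|\mathcal QS\|$ for all $S\in\mathcal M$ of rank at most $p$. If a run has $\sum_{j=1}^k\operatorname{rank}(S^j)\le p$ and $E_k\le E$ with $E\ge0$, then $\|\widetilde X^k\|\le2\eta+\sqrt E$.*

*Proof.* Put $\Sigma=\sum_{j<k}\sigma_j$ and $\overline S=\Sigma^{-1}\sum_{j<k}\sigma_jS^{j+1}$. Then $\overline S\in\mathcal M$ has rank at most $p$, and $\widetilde X^k=\Sigma\,\mathcal Q\overline S$. Summing (2.3) with $W=0$ gives

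$$
\|\widetilde X^k\|^2=E_k-2\Sigma\langle\Lambda(0),\overline S\rangle\le E+2\eta\|\widetilde X^k\|.
$$

The claim follows. ∎

We therefore seek an objective whose optimal multipliers are at constant distance from zero, while $\eta=o(1)$ for ranks $o(n)$.

### 4.2. A quartic instance

Let $q=4r-1$ with $r\ge4$. Split $x_0,\dots,x_q$ into $r$ blocks $(x_{i1},x_{i2},x_{i3},x_{i4})$. Within a block:

- the pairs $12$ and $34$ have *type 1*;
- the pairs $13$ and $24$ have *type 2*;
- the pairs $14$ and $23$ have *type 3*.

Define

$$
f=12\sum_{(\gamma,\gamma')}(1-x^\gamma x^{\gamma'})-2\sum_{\gamma\text{ of type }3}(1-x^\gamma)+\frac14\sum_{i=1}^q(1-x_0x_i). \tag{4.1}
$$

The first sum runs over all $\gamma$ of type 1 and $\gamma'$ of type 2 in different blocks. With $L_{12}=\sum L_{\gamma\cup\gamma'}$ and $L_3=\sum_{\text{type }3}L_\gamma$,

$$
\Lambda(0)=2L_{12}-\tfrac1qL_3+\tfrac1{8q}L_* .
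$$

For each block, put

$$
u_i=\tfrac12(x_{i1}+x_{i2}-x_{i3}-x_{i4}),\qquad w_i=\tfrac12(x_{i1}-x_{i2}+x_{i3}-x_{i4}),
$$

$$
g_i=\tfrac12(u_i^2-w_i^2)=\tfrac12(x_{i1}x_{i2}+x_{i3}x_{i4}-x_{i1}x_{i3}-x_{i2}x_{i4}).
$$

Let $\Pi_1$ project onto the span of the vectors $u_iw_j$ with $i\ne j$. Let $\Pi_0$ project onto the span of the vectors $u_iu_j$ and $w_iw_j$ with $i<j$, together with the $g_i$. All these vectors are orthonormal and orthogonal to $\mathbf 1$.

**Lemma 4.2.** *For the objective (4.1), the following hold.*

(i) *Some $W_1\in\ker\mathcal A$ with $\|W_1\|\le2/\sqrt q$ satisfies*

$$
\Lambda(W_1)\succeq7\Pi_0-\tfrac1{r-1}\Pi_1+\tfrac1{8q}L_* .
$$

(ii) *The objective is regular, with a multiplier $W^\circ$ of norm at most $4$.*

(iii) *We have $\operatorname{gap}(0)\le8r$, and $\operatorname{gap}(W)\ge4r-9r\|W\|$ for all $W\in\ker\mathcal A$.*

*Proof.* Each type-3 class has $q-3=4(r-1)$ positions that involve a variable from another block. Let $A'_\gamma$ be their indicator matrix, and let $L_3'=-\sum_\gamma\mathscr C(A'_\gamma)$. Let $\pi_a$ be the permutation of a block that swaps the two ends of each pair of type $a$.

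On the 16 coordinates joining two given blocks, $L_{12}$ and $L_3'$ act respectively as

$$
2I-\pi_1\otimes\pi_2-\pi_2\otimes\pi_1\qquad\text{and}\qquad 2I-\pi_3\otimes I-I\otimes\pi_3 .
$$

The common eigenvectors of $(\pi_1,\pi_2,\pi_3)$ are $u$, with signs $(+,-,-)$; $w$, with signs $(-,+,-)$; and two others, with signs $(+,+,+)$ and $(-,-,+)$. Their products have the following eigenvalues.

| Product | $L_{12}$ | $L_3'$ |
|---|---|---|
| $u_iw_j$ or $w_iu_j$ | $0$ | $4$ |
| $u_iu_j$ or $w_iw_j$ | $4$ | $4$ |
| exactly one factor is $u$ or $w$ | $2$ | $2$ |
| neither factor is $u$ or $w$ | $0$ or $4$ | $0$ |

On the remaining coordinates, $L_3'$ vanishes. There $L_{12}$ joins each type-1 pair to the type-2 pairs of the other blocks. In particular, $L_{12}g_i=2(r-1)g_i+2\sum_{j\ne i}g_j$, so its eigenvalues on the span of the $g_i$ are at least $2(r-2)\ge4$. We conclude that

$$
L_{12}\succeq4\Pi_0,\qquad L_3'\preceq4\Pi_1+L_{12}. \tag{4.2}
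$$

(i) Take $W_1=\sum_{\text{type }3}\big(A'_\gamma/(q-3)-A_\gamma/q\big)$. Then $W_1\in\ker\mathcal A$ and $\|W_1\|^2=12r/(q(q-3))\le4/q$. Also,

$$
\Lambda(W_1)=2L_{12}-\tfrac1{q-3}L_3'+\tfrac1{8q}L_* .
$$

The claim follows from (4.2) and $q-3\ge12$.

(ii) For $i\ne j$ we have the polynomial identity

$$
(u_iw_j)^2+(u_jw_i)^2=(u_iu_j)^2+(w_iw_j)^2-4g_ig_j. \tag{4.3}
$$

Summing over $i<j$ shows that $\ker\mathcal A$ contains

$$
W_2=\Pi_1-\Big(\Pi_0-\sum_ig_ig_i^\intercal\Big)+2\sum_{i\ne j}g_ig_j^\intercal .
$$

This matrix satisfies $W_2\mathbf 1=0$, $W_2\succeq\Pi_1-2\Pi_0$, and $\|W_2\|^2=6r(r-1)$. For $W^\circ=W_1+W_2/(r-1)$, part (i) gives $\Lambda(W^\circ)\succeq L_*/(8q)$. Moreover, $\|W^\circ\|\le2/\sqrt{15}+\sqrt8<4$.

(iii) Each edge contributes at most $4$ to the inner product of a Laplacian with a matrix in $\mathcal M$. Since $L_3$ has $2rq$ edges, $\operatorname{gap}(0)\le8r$.

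Let $S^\sharp$ be block diagonal with three blocks:

- $8\Pi_1$ on the pairs joining different blocks;
- the all-ones matrix on the pairs of types 1 and 2;
- the identity on the remaining $2r+1$ coordinates.

Then $S^\sharp\in\mathcal M$, and $\|S^\sharp\|^2=64r(r-1)+16r^2+2r+1\le81r^2$. Furthermore,

$$
\langle L_{12},S^\sharp\rangle=0,\qquad \langle L_3,S^\sharp\rangle\ge\langle L_3',S^\sharp\rangle=32r(r-1),\qquad \langle L_*,S^\sharp\rangle\le4q^2 .
$$

Thus $\langle\Lambda(0),S^\sharp\rangle\le-8(r-1)+2r\le-4r$. Now apply (2.1). ∎

The matrix $S^\sharp$ has rank of order $n$. The next lemma shows that matrices of much smaller rank cannot play its role.

**Lemma 4.3.** *If $S\in\mathcal M$ has rank at most $p$, then*

$$
-\langle\Lambda(0),S\rangle\le\Big(\frac{6\sqrt p}{r-1}+\frac2{\sqrt q}\Big)\|\mathcal QS\| .
$$

*Proof.* Let $M=S-\mathcal QS$. For $a=0,1$, write $S_a=\Pi_aS\Pi_a$ and $M_a=\Pi_aM\Pi_a$, expressed in the orthonormal bases above. Since $M\in\operatorname{range}\mathcal A^*$, the number $v^\intercal Mv'$ depends only on the product of the polynomials $v$ and $v'$, and it does so linearly.

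For $i\ne j$ and $k\ne l$,

$$
(u_iw_j)(u_kw_l)=
\begin{cases}
(u_iu_k)(w_jw_l), & i\ne k,\ j\ne l,\\
(w_iw_j)(w_iw_l)+2g_i(w_jw_l), & i=k,\ j\ne l,\\
(u_iu_j)(u_ku_j)-2g_j(u_iu_k), & i\ne k,\ j=l.
\end{cases}
$$

Let $\mathcal R$ be the orthogonal projection that averages the two diagonal entries at $u_iw_j$ and $u_jw_i$, for each $i<j$, and leaves the off-diagonal entries unchanged. The three identities above and (4.3) express all entries of $\mathcal RM_1$ through entries of $M_0$.

These four families of identities use disjoint sets of entries of $M_0$. By Cauchy–Schwarz, they enlarge sums of squares by factors of at most $2$, $5$, $5$, and $9$, respectively. Hence $\|\mathcal RM_1\|\le3\|M_0\|$.

The diagonal of $S_1$ is nonnegative, so $\|S_1\|\le\sqrt2\,\|\mathcal RS_1\|$. Therefore

$$
\|S_1\|\le\sqrt2\,\big(4\|\mathcal QS\|+3\|S_0\|\big)\le6\|\mathcal QS\|+5\operatorname{Tr}S_0 .
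$$

Since $\operatorname{rank}(S_1)\le\min\{p,r^2\}$,

$$
\operatorname{Tr}S_1\le6\sqrt p\,\|\mathcal QS\|+5r\operatorname{Tr}S_0 .
$$

By (2.1) and Lemma 4.2(i),

$$
-\langle\Lambda(0),S\rangle\le\frac{\operatorname{Tr}S_1}{r-1}-7\operatorname{Tr}S_0+\frac2{\sqrt q}\|\mathcal QS\| .
$$

The claim follows because $5r/(r-1)<7$. ∎

### 4.3. Factorization size versus outer iterations

**Theorem 4.4 (Linear rank under inexact solves).** *There are absolute constants $c>0$ and $r_1$ such that, for $r\ge r_1$, every run on the regular objective (4.1) has the following properties.*

(i) *If $E_k\le1/100$ and $\operatorname{gap}(\widetilde X^k)\le\operatorname{gap}(0)/8$, then*

$$
\sum_{j=1}^k\operatorname{rank}(S^j)\ge cn .
$$

(ii) *If $\sigma_0\ge8/q$ and $d_1\le\sigma_0^2\|R^1\|^2+1/100$, then $\operatorname{rank}(S^1)\ge cn$.*

*The conditions on $E_k$ and $d_1$ both hold under (2.2) when $\sum_{j\ge0}\varepsilon_j\le(1-\rho)/100$. The condition on $E_k$ also holds when every factorized subproblem is solved globally.*

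*Proof.* The last two statements follow from Lemma 2.1(iii) and from (2.2) at $k=0$. In case (ii), set $k=1$; then $E_1\le1/100$ by Lemma 2.1(ii). We first show that $t=\|\widetilde X^k\|\ge1/3$ in both cases.

In case (i), Lemma 4.2(iii) gives $4r-9rt\le r$, as required.

In case (ii), (2.1) and Lemma 4.2(ii) give

$$
\langle\Lambda^1,S^1\rangle\ge\frac{\langle\widetilde X^1-W^\circ,\widetilde X^1\rangle}{\sigma_0}\ge\frac{t^2-4t}{\sigma_0}.
$$

Lemmas 2.1(i) and 4.2(iii) give

$$
\langle\Lambda^1,S^1\rangle\le-\operatorname{gap}(\widetilde X^1)+n\nu_1\le-4r+9rt+\frac{t^2+1/100}{2\sigma_0}.
$$

Since $1/\sigma_0\le r/2$, these inequalities imply $4\le11t+1/400$. So again $t\ge1/3$.

Now put $p=\sum_{j=1}^k\operatorname{rank}(S^j)$. Lemmas 4.1 and 4.3 yield

$$
\frac13\le\frac{12\sqrt p}{r-1}+\frac4{\sqrt q}+\frac1{10}.
$$

For $r>3600$, this gives $p\ge(r-1)^2/3600$. As $n\le8r^2$, we may take $c=1/30000$. ∎

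**Remark 4.5.** We have not optimized the constants. Some restriction on the absolute tolerances is necessary in (ii), since a large $\varepsilon_0$ permits $S^1=J$. A constant is also their natural scale. The Lyapunov function of [12, Section 5.2] adds $\sum_j\varepsilon_j/(1-\rho)$ to the squared multiplier error, and here $4/9\le\operatorname{dist}(0,\mathcal W)\le4$.

## 5. Conclusions and future work

A unique rank-one solution and a strictly complementary certificate do not ensure low-rank ALM iterates. On an open set of BQPs, accurate solves from the zero multiplier need rank about $2n/3$ or more at every iteration. With a quartic objective and small absolute tolerances, the total rank must be linear in $n$ for every relative tolerance allowed by the forcing condition.

Three questions remain open.

- *The exact constant.* The worst-case rank forced by exact solves lies asymptotically between $2n/3$ and $\sqrt{2/3}\,n$.
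- *Loose tolerances on BQPs.* Theorem 4.4 uses quartic terms. We do not know whether a quadratic objective can have the same property.
- *Typical instances.* Theorem 3.4 gives positive probability under the Gaussian model, but no estimate of that probability or of the typical factorization size.

## References

[1] A. I. Barvinok, *Problems of distance geometry and convex properties of quadratic maps*, Discrete Comput. Geom., 13 (1995), pp. 189–202.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, 2000.

[3] S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Program., 95 (2003), pp. 329–357.

[4] L. Ding, H. Lu, and J. Yang, *New understandings and computation on augmented Lagrangian methods for low-rank semidefinite programming*, arXiv:2505.15775.

[5] S. Kang, *Benign degeneracy for first-order methods in exact Boolean moment–SOS relaxations*, arXiv:2610.20270.

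[6] S. Kang, X. Jiang, and H. Yang, *Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity*, arXiv:2503.20142.

[7] L. O'Carroll, V. Srinivas, and A. Vijayaraghavan, *The Burer–Monteiro SDP method can fail even above the Barvinok–Pataki bound*, arXiv:2211.12389.

[8] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[9] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[10] I. Waldspurger and A. Waters, *Rank optimality for the Burer–Monteiro factorization*, arXiv:1812.03046.

[11] J. Wang and L. Hu, *Solving low-rank semidefinite programs via manifold optimization*, arXiv:2303.01722.

[12] J. Wang, L. Hu, and B. Xia, *A dual Riemannian augmented Lagrangian method for low-rank SDPs with unit diagonal*, arXiv:2512.04406.
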